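\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tX}{\tilde{\mathcal{X}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Convergence Proof for \\ Mirror Descent with Armijo Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Riofr\'{\i}o, and Cevher gave a convergence theorem for mirror descent with Armijo line search, in which the convex objective function is only locally smooth relative to a strictly convex function.
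We give a short, self-contained proof of this theorem.
One lemma, obtained by truncating the trial step, shows both that the line search terminates and that the algorithm cannot stall above the optimal value.
The proof needs no continuity theorem for the mirror step, no fixed-point characterization of minimizers, and no averaging over the iterations.
\end{abstract}

\section{Introduction}

Let $f$ be a convex function and $\X \subseteq \mathbb{R}^d$ be a closed convex set.
We are interested in the problem
\begin{equation}
f^\star = \inf \{ f(x) \mid x \in \X \} , \tag{P} \label{eq_problem}
\end{equation}
whose value $f^\star$ is supposed to be finite.

Mirror descent \cite{Beck2003,Nemirovsky1983} approaches \eqref{eq_problem} by repeatedly minimizing a linearization of $f$, penalized by the Bregman divergence of a convex function $h$.
Its usual analyses rely on a global constant, which bounds either the gradient of $f$ or the curvature of $f$ relative to that of $h$ \cite{Bauschke2017,Lu2018}.
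When $h$ is the negative Shannon or von Neumann entropy, the logarithmic losses of portfolio selection and quantum state tomography need not admit either constant.

Motivated by these applications, Li, Riofr\'{\i}o, and Cevher \cite{Li2018} asked for relative smoothness only in a neighborhood of each point.
Their main theorem states that Armijo line search then terminates, that the objective values do not increase, and that these values tend to $f^\star$ whenever the iterates are bounded.
The purpose of this paper is to prove that theorem more simply.

\subsection{Related work}

The line search rule goes back to Armijo \cite{Armijo1966} and Bertsekas \cite{Bertsekas1976}.
The only proof we know of the theorem in its full generality is the original one \cite[Section~5 and Appendices~C and~D]{Li2018}.
It has four parts.
\begin{enumerate}
\item The mirror step is continuous in the step size, by a theorem on parametric minimization \cite[Theorem~7.41]{Rockafellar2009}.
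\item The line search terminates. Optimal iterates are treated separately, through a fixed-point characterization.
\item The step sizes are bounded away from zero, by an examination of the last rejected trial near a limit point.
\item Non-summable step sizes imply convergence. This is a theorem of Auslender and Teboulle \cite{Auslender2006}, proved with the three-point identity \cite{Chen1993} and a lemma on weighted averages.
\end{enumerate}
The third part needs the rejected trial points to lie in the neighborhood where relative smoothness holds.
This is not verified in \cite{Li2018}, and the first part does not supply it, since the base point is fixed there.

Other convergence results require more of $h$.
Li and Cevher \cite{Li2019} treated the exponentiated gradient method, using properties of the log-partition function.
Ou, Latafat, and Themelis \cite[Section~4.6]{Ou2025} analyzed backtracking with a different acceptance test, for a $1$-coercive Legendre function $h$.

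Several of our ingredients are borrowed.
We keep from \cite{Li2018} the use of the last rejected trial and the calculation that verifies the Armijo test inside a neighborhood, and from \cite{Auslender2006,Chen1993} the one-step estimate for the Bregman divergence.
Comparing a supposedly non-convergent run with one fixed better point is a classical device.
You, Cheng, and Li \cite{You2021} applied it to mirror descent with the Polyak step size, keeping the iterates off the boundary by \cite[Theorem~3.8]{Bauschke1997}; our bound on $\nabla h$ is a version of that step without essential smoothness.
Our midpoint argument adapts one of Solodov and Svaiter \cite[Theorem~2.4]{Solodov2000}.
Finally, moving a minimizer along a segment into a small ball is a familiar way to localize convex $M$-estimators (see, e.g., \cite{Buhlmann2011}).

\subsection{Contributions}

We replace the four parts above by one lemma and a short argument by contradiction.
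Two observations make this possible.

First, one need not know in advance that a trial point is nearby.
We cut the trial step off at a fixed radius.
For small step sizes the truncated step passes the Armijo test, and because $f$ is bounded below, this forces it to be so short that nothing was cut off.

Second, a run that stalls above $f^\star$ eventually decreases its Bregman divergence to a fixed interior point.
This makes the step sizes vanish and keeps $\nabla h$ bounded along the run, which is exactly the situation the lemma excludes.

The proof uses only elementary properties of convex functions and invokes none of the results cited above.
It also includes the localization of the rejected trial points.

\section{Mirror Descent with Armijo Line Search} \label{sec_MD}

We adopt the usual conventions of convex analysis: the functions $f, h : \mathbb{R}^d \to (-\infty, +\infty]$ are convex, closed (that is, lower semi-continuous), and differentiable on the interiors of their domains.
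The function $h$ is strictly convex on $\X \cap \dom h$.
The algorithm runs in the convex set
\[
\tX := \X \cap \dom \nabla f \cap \dom \nabla h = \X \cap \inte \dom f \cap \inte \dom h .
\]
For $x \in \tX$, denote the Bregman divergence and the predicted decrease of $f$ by
\[
D_h(z, x) := h(z) - h(x) - \ip{\nabla h(x), z - x} \geq 0 , \qquad
\Delta(z, x) := \ip{\nabla f(x), x - z} .
\]
The trial point with step size $\alpha$ is
\[
x(\alpha) := \argmin_z \{ D_h(z, x) - \alpha \Delta(z, x) \mid z \in \X \} .
\]

\begin{assumption} \label{assump_MD}
Whenever $x \in \tX$ and $\alpha \geq 0$, this minimization problem has exactly one solution, and the solution belongs to $\tX$.
\end{assumption}

The function being minimized is convex and vanishes at $z = x$.
It is therefore non-positive at $x(\alpha)$, and on the whole segment between the two points:
\begin{equation}
0 \leq D_h(z, x) \leq \alpha \Delta(z, x) , \quad \forall z \in [x, x(\alpha)] . \label{eq_segment}
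\end{equation}

Fix $\bar{\alpha} > 0$ and $r, \tau \in (0, 1)$.
We call a step size $\alpha > 0$ \emph{accepted at} $x \in \tX$ if
\[
f(x(\alpha)) \leq f(x) - \tau \Delta(x(\alpha), x) ,
\]
and \emph{rejected} otherwise.
The algorithm starts from a point $x_0 \in \tX$.
In iteration $k \geq 1$, it tries $\bar{\alpha}, r \bar{\alpha}, r^2 \bar{\alpha}, \ldots$ in this order, takes as $\alpha_k$ the first step size accepted at $x_{k-1}$, and sets $x_k := x_{k-1}(\alpha_k)$.

\section{Local Relative Smoothness}

We recall the condition introduced in \cite{Li2018}.
Fix a norm $\norm{\cdot}$ on $\mathbb{R}^d$.

\begin{definition} \label{def_smooth}
The function $f$ is \emph{locally smooth relative to $h$} if each $y \in \X \cap \dom f$ admits constants $L_y, \varepsilon_y > 0$ for which
\begin{equation}
f(z) \leq f(x) - \Delta(z, x) + L_y D_h(z, x) \label{eq_smooth}
\end{equation}
whenever $x, z \in \tX$ are both at distance less than $\varepsilon_y$ from $y$.
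\end{definition}

The center $y$ may lie outside $\tX$, and the gradients may blow up near it.

\begin{example}[\cite{Li2018}]
Take $f = h$ to be the negative Shannon entropy and $\X$ the probability simplex in $\mathbb{R}^2$.
Then \eqref{eq_smooth} holds with $L_y = 1$, although $\nabla f$ is unbounded near both vertices.
\end{example}

For this reason, our proof avoids bounds on $\nabla f$ and works with the values of $f$.

\section{Main Result}

The following is the main theorem of \cite{Li2018}.

\begin{theorem} \label{thm_main}
Let Assumption~\ref{assump_MD} hold, let $\X \cap \dom f \subseteq \dom h$, and let $f$ be locally smooth relative to $h$.
\begin{enumerate}
\item Every line search stops after finitely many trials.
\item We have $f(x_k) \leq f(x_{k-1})$ for all $k \geq 1$.
\item If $\{ x_k \}$ is bounded, then $f(x_k) \to f^\star$.
\end{enumerate}
\end{theorem}

The closedness convention is tacit in \cite{Li2018}.
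It enters there when \cite[Theorem~7.41]{Rockafellar2009}, a result on lower semi-continuous functions, is applied to the mirror step, and when a limit point of the iterates is taken to lie in $\dom f$.
The next proposition confirms that the theorem has to be read with $f$ closed.
It is proved in Appendix~\ref{app_closed} and plays no role in the proof of the theorem.

\begin{proposition} \label{prop_closed}
Statement~3 can fail if $f$ is not closed, even for $h = (1/2) \norm{\cdot}_2^2$.
\end{proposition}

\section{Proof of Theorem~\ref{thm_main}}

The hypotheses of Theorem~\ref{thm_main} are in force throughout this section.
We will see that a failure of either Statement~1 or Statement~3 contradicts the following lemma.

\begin{lemma} \label{lem_accept}
Let $y_j \in \tX$ be such that $\{ y_j \}$, $\{ f(y_j) \}$, and $\{ \nabla h(y_j) \}$ are bounded, and let $\beta_j > 0$ tend to zero.
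Then $\beta_j$ is accepted at $y_j$ for some $j$.
\end{lemma}

\begin{proof}
Pass to a sub-sequence with $y_j \to y$.
Since $\X$ and $f$ are closed, $y \in \X \cap \dom f$.
Put $\rho := \varepsilon_y / 2$.
Dropping finitely many terms, we may assume that $\norm{y_j - y} < \rho$ and $\beta_j L_y \leq 1 - \tau$ for all $j$.

Let $z_j \in \tX$ be the point of the segment $[y_j, y_j(\beta_j)]$ farthest from $y_j$ subject to $\norm{z_j - y_j} \leq \rho$.
Then \eqref{eq_smooth} applies to $y_j$ and $z_j$, and together with \eqref{eq_segment} it gives
\begin{equation}
f(z_j) \leq f(y_j) - (1 - \beta_j L_y) \Delta(z_j, y_j) \leq f(y_j) - \tau \Delta(z_j, y_j) . \label{eq_truncated}
\end{equation}
It thus suffices to find a $j$ with $\norm{z_j - y_j} < \rho$, for then $z_j = y_j(\beta_j)$.

Pass to a further sub-sequence with $z_j \to z$.
As $f(z_j) \leq f(y_j)$, we also have $z \in \X \cap \dom f$.
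Hence $y$, $z$, and $m := (y + z)/2$ lie in $\X \cap \dom h$.
By \eqref{eq_segment} and \eqref{eq_truncated},
\[
D_h(z_j, y_j) \leq \beta_j \Delta(z_j, y_j) \leq \beta_j \, \frac{f(y_j) - f^\star}{\tau} \to 0 .
\]
On the other hand,
\begin{align*}
D_h(z_j, y_j) & \geq D_h(z_j, y_j) - 2 D_h(m, y_j) \\
& = h(y_j) + h(z_j) - 2 h(m) - \ip{\nabla h(y_j), y_j + z_j - 2m} .
\end{align*}
The inner product tends to zero because $\{ \nabla h(y_j) \}$ is bounded.
Since $h$ is closed, we obtain $h(y) + h(z) \leq 2 h(m)$ in the limit.
Strict convexity forces $z = y$, so $\norm{z_j - y_j} \to 0$.
\end{proof}

\subsection{Proof of Statement 1}

For $x \in \tX$, apply Lemma~\ref{lem_accept} with $y_j := x$ and $\beta_j := r^j \bar{\alpha}$.
It shows that the line search at $x$ stops.
By Assumption~\ref{assump_MD} and induction, all iterates exist and lie in $\tX$. \qed

\subsection{Proof of Statements 2 and 3}

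Write $\Delta_k := \Delta(x_k, x_{k-1})$.
By \eqref{eq_segment} and the acceptance of $\alpha_k$,
\[
0 \leq \tau \Delta_k \leq f(x_{k-1}) - f(x_k) .
\]
This proves Statement~2.
It also shows that $f(x_k)$ decreases to some $f_\infty \geq f^\star$, and that $\Delta_k \to 0$.

Suppose that $\{ x_k \}$ is bounded but $f_\infty > f^\star$.
Choose $u \in \X$ with $f(u) < f_\infty$; then $u \in \dom h$.
Moving $u$ slightly toward $x_0 \in \tX$ preserves this inequality, by convexity, and places $u$ in $\inte \dom h$.
Set $\delta := (f_\infty - f(u))/2 > 0$.
For all large $k$,
\begin{align*}
D_h(u, x_{k-1}) - D_h(u, x_k)
& = D_h(x_k, x_{k-1}) + \ip{\nabla h(x_k) - \nabla h(x_{k-1}), u - x_k} \\
& \geq \alpha_k \ip{\nabla f(x_{k-1}), x_k - u} \\
& \geq \alpha_k \left[ f(x_{k-1}) - f(u) - \Delta_k \right] \\
& \geq \alpha_k \delta .
\end{align*}
The four lines use, in order, the definition of $D_h$, the first-order optimality condition for $x_k$ together with $D_h \geq 0$, the convexity of $f$, and $\Delta_k \to 0$.
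So the non-negative sequence $\{ D_h(u, x_k) \}$ eventually decreases.
It therefore converges, and $\alpha_k \to 0$.

Next, whenever $u + w \in \dom h$, the inequality $D_h(u + w, x_k) \geq 0$ reads
\[
\ip{\nabla h(x_k), w} \leq D_h(u, x_k) + h(u + w) - h(u) .
\]
Since $u \in \inte \dom h$, we may take for $w$ a small positive or negative multiple of each coordinate vector.
Hence $\{ \nabla h(x_k) \}$ is bounded.

For all large $k$ we have $\alpha_k < \bar{\alpha}$, so the step size $\alpha_k / r$ was rejected at $x_{k-1}$.
This contradicts Lemma~\ref{lem_accept}, applied to $y_k := x_{k-1}$ and $\beta_k := \alpha_k / r$ for these $k$. \qed

\begin{remark}
Boundedness of $\{ x_k \}$ was used only in the last sentence, after $\{ D_h(u, x_k) \}$ had been shown to be bounded.
If $h$ is strongly convex on $\X$, the latter implies the former.
In that case $f(x_k) \to f^\star$ without any boundedness hypothesis.
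\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop_closed}} \label{app_closed}

Write $x = (s, t, v, w) \in \mathbb{R}^4$.
Let $K$ be the closed convex hull of the points $q_k := (8^{-k}, 4^{-k})/2$, $k \geq 1$.
These points lie on the strictly convex curve $s = \sqrt{2}\, t^{3/2}$, and every $(s, t) \in K$ satisfies $t \geq 0$ and $\sqrt{2}\, t^{3/2} \leq s \leq t$.
Let $\psi(a) := |a|$ for $|a| \geq 1$, and $\psi(a) := (1 + a^2)/2$ otherwise.
Define
\[
\X := \{ x \mid (s, t) \in K ,\ w \geq -1 - 3s \} , \qquad
f(x) := s + 3 s \psi(v/s) + w \quad (s > 0) ,
\]
with $f(x) := +\infty$ for $s \leq 0$.
The function $f$ is convex and has a locally Lipschitz gradient on its open domain, so it is locally smooth relative to $h = (1/2) \norm{\cdot}_2^2$.
Its minimum on $\X$ is $f^\star = -33/32$, attained at $(q_1, 0, -19/16)$.

We check Assumption~\ref{assump_MD}.
Let $x \in \tX$, so that $t \geq s > 0$.
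The point $x(\alpha)$ is the projection of $x - \alpha \nabla f(x)$ onto $\X$.
If its first coordinate were zero, its second would be zero too, and each $(q_k, 0, 0)$ would be a feasible direction there.
Optimality would give $(s - \alpha \partial_s f(x)) 8^{-k} + t \, 4^{-k} \leq 0$ for all $k$, which is impossible.

Now take $\bar{\alpha} = 1/4$, $r = 1/2$, and $\tau = 1/3$.
Put $p_k := (q_k, (-2)^{-k}, 2^{-k})$.
We claim that for $k \geq 2$ the algorithm moves from $p_{k-1}$ to $p_k$, with step size $\gamma := 2^{-k}$.
At $p_{k-1}$ we have $|v| = w = 2\gamma$, $f = 4\gamma^3 + 8\gamma$, and $\nabla f = (1, 0, 3 \sign v, 1)$.
The constraint on $w$ is inactive for all trials with $\alpha \leq \bar{\alpha}$.
\begin{enumerate}
\item If $2\gamma \leq \alpha \leq \bar{\alpha}$, the value of $f$ at the trial point is at least
\[
3(3\alpha - 2\gamma) + (2\gamma - \alpha) \geq 12\gamma > f(p_{k-1}) ,
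\]
so $\alpha$ is rejected.
\item The two edges of $K$ at $q_k$ have directions $(7\gamma, 3)$ and $-(7\gamma, 6)$.
Both have a negative inner product with
\[
q_{k-1} - (\gamma, 0) - q_k = \left( \tfrac{7}{2} \gamma^3 - \gamma , \tfrac{3}{2} \gamma^2 \right) .
\]
Hence $p_{k-1}(\gamma) = p_k$.
The actual decrease is $\tfrac{7}{2} \gamma^3 + 4\gamma$ and the predicted decrease is $\tfrac{7}{2} \gamma^3 + 10\gamma$, so $\gamma$ is accepted.
\end{enumerate}
Starting from $x_0 = p_1$, the iterates are therefore bounded, while $f(x_k) \to 0 > f^\star$. \qed

\end{document}
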